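# Coupled Data, Explicit Minimizers: An Elementary Proof of the Per-Class Error Formula under Spectral Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaushik et al. (2024) determined the limiting per-class error of ridge-regularized linear classifiers in a Gaussian mixture whose classes have different covariance spectra. Existing proofs for this model rest on Gaussian min-max comparison theorems or on state evolution theorems for approximate message passing. We give a short proof that cites neither. We write down an explicit Gaussian vector and couple it to the training data so that it nearly satisfies the optimality conditions. Convexity then forces it to be close to the estimator. The argument covers every real-valued convex loss and allows unbounded spectra.

## 1 Introduction

Two classes with equally many training samples can have very different test errors. Kaushik et al. (2024) trace this effect to *spectral imbalance*, a difference between the eigenvalues of the class covariances. Their main theorem expresses the limiting error of each class through a min-max problem in twelve scalar variables.

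Their proof derives this problem from the training objective. It applies a multi-block Convex Gaussian Min-Max Theorem (CGMT) and eliminates the vector variables by repeated dualization. It then passes to the limit uniformly and turns convergence of values into convergence of minimizers. Several of these steps are taken from Taheri et al. (2020) and Thrampoulidis et al. (2018).

In this work, we start from the solution of the scalar problem and use it to construct the estimator. Our contributions are the following:

- In Section 2, we explain why a coupling suffices and why martingales make it easy to build.
- In Section 3, we state the theorem and make two of its conventions explicit. One of them, concerning the constant $\zeta_y$, is needed for the formula to be correct.
- In Appendix A, we give the complete proof, which uses only textbook facts.

## 2 Why a coupling?

Consider the Gaussian mixture model $x\mid y\sim\mathcal N(y\theta^*,\Sigma_y)$, with $y\in\{\pm1\}$ and $\theta^*\in\mathbb R^p$. For fixed $\hat\theta\neq0$, the margin $y\,x^\top\hat\theta$ of a test point in class $y$ is Gaussian. The probability of error is therefore

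$$
\mathrm{POE}(\hat\theta\mid y)=Q\bigg(\frac{\hat\theta^\top\theta^*}{\|\Sigma_y^{1/2}\hat\theta\|_2}\bigg),\tag{1}
$$

where $Q$ is the standard Gaussian tail function. To find the limit of (1), it is enough to exhibit one vector with a known law that is close to $\hat\theta$. For a strongly convex objective, this means nearly solving the optimality conditions.

Those conditions use the data matrix only twice. It multiplies the weights, and its transpose multiplies the loss derivatives. A Gaussian matrix answers orthogonal queries with essentially independent Gaussian vectors, even when the queries are adaptive. We therefore split the desired weights and loss derivatives into *martingale increments*. These are asymptotically orthogonal, and each answer supplies the randomness for the next increment.

## 3 The exact per-class error

### 3.1 Problem formulation

We observe $n$ independent samples, of which $n_y=\pi_yn$ belong to class $y$. For a convex loss $\mathcal L:\mathbb R\to\mathbb R$ and $r>0$, let

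$$
\hat\theta=\arg\min_{\theta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\mathcal L(y_i\,x_i^\top\theta)+r\|\theta\|_2^2 .
$$

We let $n,p\to\infty$ with $\delta=n/p$ and $\pi_y>0$ fixed.

**Notation.** For convex $f$, put

$$
\mathcal M^{(k)}_f(x_1,\dots,x_k;\tau_1,\dots,\tau_k)=\min_{v\in\mathbb R}\ f(v)+\sum_{l=1}^k\frac{(x_l-v)^2}{2\tau_l}.
$$

The arguments of $\mathcal M^{(2)}$ are indexed by $y=\pm1$. "With high probability" (w.h.p.) means with probability tending to one.

### 3.2 Main results

**Assumption 1.**

1. $\Sigma_y=\mathrm{diag}(\lambda_1^{(y)},\dots,\lambda_p^{(y)})$.
2. $\|\Sigma_y^{-1/2}\theta^*\|_2$ and $\|\theta^*\|_2$ have finite positive limits.
3. The empirical law of $(\sqrt p\,\theta_j^*,\lambda_j^{(1)},\lambda_j^{(-1)})$ converges in Wasserstein-2 distance to a law $\Pi$.

**Theorem 1** (Kaushik et al., 2024). *Suppose Assumption 1 holds. Let $(T,L_1,L_{-1})\sim\Pi$ and $G,H_1,H_{-1}\sim\mathcal N(0,1)$ be independent, and let $\zeta_y^2=\mathbb E[T^2/L_y]$. If the problem*

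$$
\begin{aligned}
\min_{\substack{\alpha_y,\tau_y\ge0\\ \mu_y\in\mathbb R}}\ \max_{\substack{\beta_y,\gamma_y\ge0\\ \eta_y\in\mathbb R}}\ \ &r\,\mathbb E\,\mathcal M^{(2)}_{(\cdot)^2}\bigg(\frac{\alpha_y\beta_yH_y}{\gamma_y\sqrt{\delta L_y}}+\frac{\eta_y\alpha_yT}{\gamma_y\zeta_y^2L_y};\frac{\alpha_yr}{\gamma_yL_y}\bigg)\\
&+\sum_y\bigg[\pi_y\,\mathbb E\,\mathcal M^{(1)}_{\mathcal L}\Big(\mu_y\zeta_y^2+\sqrt{\mu_y^2\zeta_y^2+\alpha_y^2}\,G;\frac{\tau_y}{\beta_y}\Big)-\frac{\eta_y^2\alpha_y}{2\gamma_y\zeta_y^2}\\
&\qquad\quad-\frac{\mu_y^2\gamma_y\zeta_y^2}{2\alpha_y}-\frac{\alpha_y\beta_y^2}{2\delta\gamma_y}+\frac{\beta_y\tau_y}2-\frac{\alpha_y\gamma_y}2+\eta_y\mu_y\bigg]
\end{aligned}\tag{2}
$$

*has a unique optimal solution, then at that solution*

$$
\mathrm{POE}(\hat\theta\mid y)\ \overset P\to\ Q\bigg(\frac{\mu_y\zeta_y^2}{\sqrt{\alpha_y^2+\mu_y^2\zeta_y^2}}\bigg).
$$

Two conventions are involved, and Appendix A.2 gives details on both.

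First, the objective divides by $L_y,\alpha_y,\beta_y,\gamma_y$ and $\tau_y$, so these are positive wherever it is defined. Extending it by continuity to the boundary adds no cases.

Second, Kaushik et al. define $\zeta_y$ as the limit of $\|\Sigma_y^{-1/2}\theta^*\|_2$, and their passage to the limit tacitly identifies $\zeta_y^2$ with $\mathbb E[T^2/L_y]$. The two agree if, for example, the eigenvalues are bounded away from zero. In general $\mathbb E[T^2/L_y]$ is positive, and finite by Fatou's lemma, but it can be the smaller of the two. We prove the theorem with this value in all cases. The other value can give a wrong limit.

**A note on the proof technique.** We use (2) only through the vanishing of its gradient. There is no auxiliary optimization, exchange of minimum and maximum, restriction to compact sets, or uniform convergence. The proof also gives more than the error rate: it couples $\hat\theta$ to an explicit Gaussian vector at Euclidean distance $o_P(1)$.

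## 4 Related work

**Gaussian comparison.** The original proof uses the CGMT (Thrampoulidis et al., 2018) in the multi-block form of Dhifallah and Lu (2021). Akhtiamov et al. (2024) prove a comparison theorem for blocks with different covariances and apply it to binary mixtures. Ghane et al. (2026) treat matrix variables, with compact constraint sets and bounded covariances. These routes require both a comparison theorem and the analysis of an auxiliary problem.

**Message passing and cavity methods.** The closest earlier proof is that of Loureiro et al. (2021), who treat multiclass mixtures with general penalties and bounded spectra. Our equations (3) and candidate (7) correspond to the two-class ridge case of their formulas. They invoke state evolution for matrix-valued, non-separable, spatially coupled approximate message passing (AMP), and then show that the iterates converge. Our martingales can be viewed as an AMP sequence, chosen so that its law is explicit and can be verified directly. Zhang et al. (2026) give a cavity argument for non-Gaussian data, with smooth losses and bounded spectra.

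**Borrowed ideas.** Locating a convex estimator through approximate optimality conditions goes back to Bayati and Montanari (2012) and Donoho and Montanari (2016). Adaptive Gaussian conditioning is due to Bolthausen (2014), and Reeves (2025) develops it as an explicit coupling. Iterations with martingale increments appear in spin glass optimization (Montanari, 2019; Sellke, 2024). Lemma 4 is a version of the usual argument for compressible vectors (Rudelson and Vershynin, 2008). Our contribution is to combine these ideas into a short proof under Assumption 1.

## 5 Discussion

The per-class error formula follows from a coupling and the monotonicity of subgradients. The ridge penalty plays three roles: it makes the candidate Gaussian, it makes the variance recursion contract, and it provides strong convexity. Like the original theorem, our result assumes that the scalar problem has a solution, and it gives no rate of convergence.

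# Appendix

## A Analysis of the Gaussian mixture model

### A.1 Proofs

For vectors of any length, write $\langle a,b\rangle=\frac1na^\top b$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_1=\frac1n\sum_i|a_i|$. Write $a\approx b$ if $\|a-b\|\overset P\to0$. Scalar functions act entrywise. We use three standard facts.

- **(F1)** The envelope $\mathcal M^{(1)}_{\mathcal L}(x;\kappa)$ is $C^1$ for $\kappa>0$. Its $x$-derivative $\psi$ is nondecreasing and $1/\kappa$-Lipschitz in $x$, and $\psi(x)\in\partial\mathcal L(x-\kappa\psi(x))$. Its $\kappa$-derivative is $-\psi^2/2$ (see Rockafellar and Wets, 1998).
- **(F2)** A matrix with $O(n)$ rows and columns and independent centered Gaussian entries of variance $O(1/n)$ has operator norm at most a constant w.h.p. (Vershynin, 2018, Theorem 4.4.5).
- **(F3)** If $f$ is $C^1$ and $f(x_0,\cdot)$ has a unique maximizer $z_0$ on a compact set $\mathcal K$, then $\max_{z\in\mathcal K}f(x,z)$ has gradient $\nabla_xf(x_0,z_0)$ at $x_0$ (Danskin, 1967).

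**Lemma 2** (Stationarity). *At the solution of (2), $m=\mu_y\zeta_y^2$ does not depend on $y$. Put*

$$
s_y=\sqrt{\alpha_y^2+\mu_y^2\zeta_y^2},\qquad\kappa_y=\frac{\tau_y}{\beta_y},\qquad\nu_y=\frac{\gamma_y}{\alpha_y},\qquad\chi=\sum_y\frac{\eta_y}{\zeta_y^2},\qquad D=2r+\sum_y\nu_yL_y .
$$

*Let $\psi_y=\partial_x\mathcal M^{(1)}_{\mathcal L}(\cdot\,;\kappa_y)$ and $U_y=\psi_y(m+s_yG)$. Then*

$$
\begin{aligned}
\chi&=-\sum_y\pi_y\mathbb EU_y,&\nu_ys_y&=\pi_y\mathbb E[GU_y],&\beta_y^2&=\pi_y\mathbb EU_y^2,\\
m&=\chi\,\mathbb E\frac{T^2}D,&\kappa_y&=\frac1\delta\,\mathbb E\frac{L_y}D,&s_y^2&=\mathbb E\frac{L_y(\chi^2T^2+\delta^{-1}\sum_c\beta_c^2L_c)}{D^2}.
\end{aligned}\tag{3}
$$

*Proof.* Put $m_y=\mu_y\zeta_y^2$ and $\chi_y=\eta_y/\zeta_y^2$. Minimizing a quadratic gives

$$
r\mathcal M^{(2)}_{(\cdot)^2}\Big(x_y;\frac r{\nu_yL_y}\Big)=\frac12\sum_y\nu_yL_yx_y^2-\frac{(\sum_y\nu_yL_yx_y)^2}{2D}.
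$$

In (2) we have $\nu_yL_yx_y=\beta_y\sqrt{L_y/\delta}\,H_y+\chi_yT$. The mean of the first sum cancels the two bracketed terms of (2) with $\gamma_y$ in the denominator. The objective thus equals

$$
-\mathbb E\frac{\chi^2T^2+\delta^{-1}\sum_y\beta_y^2L_y}{2D}+\sum_y\Big[\pi_y\mathbb E\mathcal M^{(1)}_{\mathcal L}(m_y+s_yG;\kappa_y)+\frac{\kappa_y\beta_y^2-\nu_ys_y^2}2+\chi_ym_y\Big].\tag{4}
$$

This is $C^1$ by (F1) and dominated convergence. For fixed $(\alpha,\tau,\mu)$ it is concave in $(\beta,\gamma,\eta)$: the first term is minus a quadratic-over-linear function, the envelope is a minimum of affine functions of $\beta_y$, and the rest is linear.

At the solution the inner maximizer is unique, so its value exceeds the maximum on a small sphere around it. This persists for nearby $(\alpha,\tau,\mu)$, and concavity then confines the inner maximum to the enclosed ball. By (F3) and optimality, the whole gradient vanishes.

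The change of variables to $(m_y,s_y,\kappa_y,\chi_y,\beta_y,\nu_y)$ is a diffeomorphism between open sets. Differentiating (4) in these variables, in this order, gives (3). In particular, $m_y=\chi\mathbb E[T^2/D]$ for both $y$. ∎

If $X\sim\mathcal N(m,s_y^2)$ and $Y$ is centered and jointly Gaussian with $X$, then $\mathbb E[Y\mid X]=\mathrm{Cov}(X,Y)(X-m)/s_y^2$. Hence (3) gives

$$
\pi_y\,\mathbb E[\psi_y(X)Y]=\nu_y\,\mathrm{Cov}(X,Y).\tag{5}
$$

**Proof outline and remarks.** Put $t=\sqrt n\,\theta^*$ and $\hat w=\sqrt n\,\hat\theta$. The matrix with rows $y_ix_i^\top/\sqrt n$, sorted by class, is

$$
A=\frac1n\mathbf 1t^\top+\begin{pmatrix}Z_1\Sigma_1^{1/2}\\ Z_{-1}\Sigma_{-1}^{1/2}\end{pmatrix},
$$

where the $Z_y\in\mathbb R^{n_y\times p}$ have independent $\mathcal N(0,1/n)$ entries. Optimality of $\hat\theta$ gives vectors $\hat v,\hat u$ with

$$
\hat v=A\hat w,\qquad\hat u_i\in\partial\mathcal L(\hat v_i),\qquad A^\top\hat u+2r\hat w=0.\tag{6}
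$$

From four independent vectors $g_y\sim\mathcal N(0,s_y^2I_{n_y})$ and $h_y\sim\mathcal N(0,\beta_y^2I_p)$, form the candidate

$$
\begin{gathered}
w=\Big(2rI+\sum_y\nu_y\Sigma_y\Big)^{-1}\Big(\chi t-\sum_y\Sigma_y^{1/2}h_y\Big),\\
u_y=\psi_y(m\mathbf 1+g_y),\qquad v_y=m\mathbf 1+g_y-\kappa_yu_y .
\end{gathered}\tag{7}
$$

Stack the class blocks into $u,v\in\mathbb R^n$. Lemma 3 couples the candidate to the data so that it nearly solves (6). Lemma 4 is needed only for unbounded spectra or rapidly growing losses.

**Lemma 3** (Coupling). *We have $\langle t,w\rangle\overset P\to m$ and $\|\Sigma_y^{1/2}w\|\overset P\to s_y$. Moreover, $(g_y,h_y)_y$ can be coupled with $(Z_y)_y$ so that, for both classes,*

$$
Z_y\Sigma_y^{1/2}w\approx g_y-\kappa_yu_y,\qquad Z_y^\top u_y\approx h_y+\nu_y\Sigma_y^{1/2}w.\tag{8}
$$

*Proof.* **Step 1: split the variances.** Define

$$
\Phi_y(B_1,B_{-1})=\mathbb E\frac{L_y(\chi^2T^2+\delta^{-1}\sum_cB_cL_c)}{D^2},\qquad\Psi_y(S)=\pi_y\mathbb E[\psi_y(X)\psi_y(X')],
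$$

where $X,X'\sim\mathcal N(m,s_y^2)$ are jointly Gaussian with covariance $S\in[0,s_y^2]$. Equivalently, $\Psi_y(S)/\pi_y$ is the second moment of the conditional mean of $\psi_y(X)$ given a Gaussian summand of $X$ of variance $S$. Both maps are therefore nonnegative and nondecreasing. By (3), $\Phi_y(\beta_1^2,\beta_{-1}^2)=s_y^2$ and $\Psi_y(s_y^2)=\beta_y^2$. It follows that the sequences

$$
S_y^0=B_y^0=0,\qquad S_y^k=\Phi_y(B_1^{k-1},B_{-1}^{k-1}),\qquad B_y^k=\Psi_y(S_y^k)
$$

are nondecreasing and bounded by $s_y^2$ and $\beta_y^2$.

They converge to these bounds. Indeed, (F1) and (5) give

$$
\begin{aligned}
\kappa_y(\beta_y^2-\Psi_y(S))&=\tfrac12\pi_y\kappa_y\,\mathbb E(\psi_y(X)-\psi_y(X'))^2\\
&\le\tfrac12\pi_y\,\mathbb E[(\psi_y(X)-\psi_y(X'))(X-X')]=\nu_y(s_y^2-S).
\end{aligned}
$$

Since $\sum_y\nu_yL_y=D-2r$, we obtain

$$
\sum_y\kappa_y(\beta_y^2-B_y^k)\le\sum_y\nu_y(s_y^2-S_y^k)\le\rho\sum_y\kappa_y(\beta_y^2-B_y^{k-1}),
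$$

where $\rho=\max_y\mathbb E[L_y(D-2r)/D^2]\big/\mathbb E[L_y/D]<1$.

**Step 2: form the martingales.** Put $a_{y,k}=(S_y^k-S_y^{k-1})^{1/2}$ and $b_{y,k}=(B_y^k-B_y^{k-1})^{1/2}$. By Step 1, we can take

$$
g_y=\sum_{k\ge1}a_{y,k}\xi_{y,k},\qquad h_y=\sum_{k\ge1}b_{y,k}\omega_{y,k},
$$

with independent standard Gaussian vectors $\xi_{y,k}$ and $\omega_{y,k}$. Set $x_y^0=0$, $u_y^0=0$ and, for $1\le k\le\infty$,

$$
x_y^k=\mathbb E[\Sigma_y^{1/2}w\mid\omega_{\pm1,l},\ l<k],\qquad u_y^k=\mathbb E[u_y\mid\xi_{y,l},\ l\le k].
$$

We now suppress $y$. For fixed $0\le j\le k\le\infty$ and $l\ge1$, in probability,

$$
\begin{aligned}
\langle u^j,u^k\rangle&\to B^j,&\langle\xi_l,u^k\rangle&\to\nu a_l\,1_{\{l\le k\}},\\
\langle x^j,x^k\rangle&\to S^j,&\langle\omega_l,x^k\rangle&\to-\kappa b_l\,1_{\{l<k\}}.
\end{aligned}\tag{9}
$$

The first line follows from the law of large numbers, the martingale property and (5).

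For the second line, the entries $x_i^k$ are Gaussian and independent across $i$. Because $r,\nu_1,\nu_{-1}>0$, their variances are bounded and their means are $O(|t_i|)$. Each inner product thus has variance $O(1/n)$. Its mean is an empirical average of a continuous function bounded by a multiple of $1+T^2$, so it converges to the stated value by Assumption 1. The same computation gives $\langle t,w\rangle\to m$, and the case $j=k=\infty$ gives $\|\Sigma^{1/2}w\|\to s$.

Apply Gram–Schmidt for $\langle\cdot,\cdot\rangle$ to the increments $x^k-x^{k-1}$ to obtain $e_1,e_2,\dots$. Set $e_k=0$ if $a_k=0$ or the remainder vanishes. Obtain $f_1,f_2,\dots$ from $u^k-u^{k-1}$ and $b_k$ in the same way. By (9), the increments are asymptotically orthogonal, so

$$
x^k-x^{k-1}\approx a_ke_k,\qquad u^k-u^{k-1}\approx b_kf_k.\tag{10}
$$

Let $E_k$ and $F_k$ be the orthogonal projections onto the spans of $e_1,\dots,e_k$ and $f_1,\dots,f_k$.

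**Step 3: read the increments off the data.** The vector $e_k$ depends only on the $\omega_{\pm1,l}$ with $l<k$, and $f_k$ depends only on the $\xi_l$ with $l\le k$. Fix $K$. We can therefore generate $\xi_1,\omega_1,\dots,\xi_K,\omega_K$ in this order, each for both classes, by

$$
\xi_k=F_{k-1}^\perp Ze_k+F_{k-1}\xi_k',\qquad\omega_k=E_k^\perp Z^\top f_k+E_k\omega_k'.
$$

Here the primed vectors are fresh standard Gaussians. Use $\xi_k=\xi_k'$ instead if $e_k=0$ or $k>K$, and use $\omega_k=\omega_k'$ if $f_k=0$ or $k>K$.

These vectors have the joint law required in Step 2. To see this, let $E,F$ project onto the directions queried so far. Inductively, given the past, the unexplored blocks $F^\perp ZE^\perp$ of the two classes are distributed as if the matrices $Z$ were fresh. A query $e_k$ splits such a block into $F^\perp Ze_k$ and $F^\perp ZE_k^\perp$. These are conditionally uncorrelated Gaussians, hence independent. The first has covariance $F^\perp$, and the primed term supplies the missing covariance $F$. The second is the new unexplored block. A query $f_k$ is symmetric.

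The projections of the primed vectors have bounded rank, so they are $\approx0$. For nonzero queries, orthogonality gives $\langle f_l,Ze_k\rangle=\langle\omega_l,e_k\rangle$ when $l<k$, and $\langle e_l,Z^\top f_k\rangle=\langle\xi_l,f_k\rangle$ when $l\le k$. Hence, for $k\le K$,

$$
a_kZe_k\approx a_k\xi_k+\sum_{l<k}\langle\omega_l,a_ke_k\rangle f_l,\qquad b_kZ^\top f_k\approx b_k\omega_k+\sum_{l\le k}\langle\xi_l,b_kf_k\rangle e_l .
$$

Sum over $k\le K$ and use (9), (10) and (F2):

$$
\begin{aligned}
Zx^K&\approx\sum_{k\le K}a_k\xi_k+\sum_{l<K}\langle\omega_l,x^K-x^l\rangle f_l\approx\sum_{k\le K}a_k\xi_k-\kappa u^{K-1},\\
Z^\top u^K&\approx\sum_{k\le K}b_k\omega_k+\sum_{l\le K}\langle\xi_l,u^K-u^{l-1}\rangle e_l\approx\sum_{k\le K}b_k\omega_k+\nu x^K .
\end{aligned}
$$

By (9) and (F2), the squared errors in (8) are at most $C(s^2-S^K+\beta^2-B^{K-1})+o_P(1)$, with $C$ independent of $K$. Letting $K\to\infty$ slowly enough with $n$ proves (8). ∎

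**Lemma 4** (Spreading). *Let $M$ have $\Theta(n)$ rows and columns and independent centered Gaussian entries with variances in $[1/n,C/n]$. Let $x,z$ be random vectors, possibly dependent on $M$, with $\|x\|_1\overset P\to0$ and $z\approx Mx$. Fix $q>0$. Then w.h.p. either $\|x\|<1$, or at most a fraction $2q$ of the entries of $z$ lie in $[-q,q]$.*

*Proof.* Choose $\epsilon_n\to0$ with $\|x\|_1\le\epsilon_n^2$ w.h.p. Round the entries of $x$ toward zero to multiples of $\epsilon_n$, obtaining $x'\approx x$. If $M$ has $N$ columns and $k=\lceil\epsilon_nn\rceil$, then w.h.p. $x'$ lies in a deterministic set of at most $2^k\binom{N+k}k=e^{o(n)}$ vectors.

For a fixed $x'$ with $\|x'\|\ge0.9$, the entries of $Mx'$ are independent Gaussians of standard deviation at least $0.9$. Each lies in $[-2q,2q]$ with probability at most $1.8q$. By Hoeffding's inequality and a union bound, w.h.p. at most a fraction $1.9q$ do so, simultaneously for all such $x'$ in the set. Finally, $z\approx Mx'$ by (F2), so these two vectors differ by more than $q$ in only $o_P(n)$ entries. ∎

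**Proof of Theorem 1.** Take the coupling of Lemma 3 and put $d=\hat w-w$. It suffices to show that

$$
d\approx0\qquad\text{and}\qquad\Sigma_y^{1/2}d\approx0\quad(y=\pm1).\tag{11}
$$

Indeed, the ratio in (1) equals $\langle t,\hat w\rangle/\|\Sigma_y^{1/2}\hat w\|$, which then tends to $m/s_y$, as claimed.

By (F1), $u_i\in\partial\mathcal L(v_i)$. By Lemma 3, $Aw\approx v$. The definition of $w$ gives

$$
A^\top u+2rw=(\langle\mathbf 1,u\rangle+\chi)\,t+\sum_y\Sigma_y^{1/2}\big(Z_y^\top u_y-h_y-\nu_y\Sigma_y^{1/2}w\big).
$$

The expressions in parentheses tend to zero by (3) and (8). Subtracting from (6), we obtain

$$
\begin{aligned}
2r\|d\|^2+\langle\hat u-u,\hat v-v\rangle&=\langle\hat u-u,Aw-v\rangle-\langle A^\top u+2rw,d\rangle\\
&\le o_P(1)\Big(\|\hat u-u\|+\|d\|+\sum_y\|\Sigma_y^{1/2}d\|\Big).
\end{aligned}\tag{12}
$$

Every product $(\hat u_i-u_i)(\hat v_i-v_i)$ is nonnegative by convexity, and $\|u\|$ and $\|w\|$ are $O_P(1)$.

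If the spectra are bounded and $\partial\mathcal L$ grows at most linearly, then (F2) bounds the last parenthesis in (12) by $O_P(1)(1+\|d\|)$, and (11) follows at once. This covers the hinge, squared hinge, logistic and square losses with bounded spectra. The general case takes two applications of Lemma 4.

*Arbitrary losses.* We show that $\|\hat w\|$ and $\|\hat u\|$ are $O_P(1)$. Fix $c_0\in\partial\mathcal L(0)$. Then $(\hat u_i-c_0)\hat v_i\ge0$. Considering $|\hat v_i|\le1$ and $|\hat v_i|>1$ separately gives $|\hat u_i|\le C+(\hat u_i-c_0)\hat v_i$. By (6),

$$
0\le\langle\hat u-c_0\mathbf 1,\hat v\rangle=-2r\|\hat w\|^2-c_0\langle A^\top\mathbf 1,\hat w\rangle .
$$

Since $\mathbb E\|A^\top\mathbf 1\|^2=\|t\|^2+\sum_y\pi_y\operatorname{tr}\Sigma_y/n=O(1)$, both $\|\hat w\|$ and $\|\hat u\|_1$ are $O_P(1)$. So is the norm of

$$
(A-\mathbb EA)^\top\hat u=-2r\hat w-\langle\mathbf 1,\hat u\rangle t.
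$$

For large $C$, a fraction of the coordinates bounded away from zero have both eigenvalues in $(1/C,C)$. Let $M$ be $\sqrt C$ times the corresponding rows of $(A-\mathbb EA)^\top$. For any deterministic $R_n\to\infty$, Lemma 4 with $x=\hat u/R_n$, $z=0$ and $q=1/4$ gives $\|\hat u\|<R_n$ w.h.p. Thus $\|\hat u\|=O_P(1)$.

*Arbitrary spectra.* Fix $\epsilon>0$ and let $\sigma=\max\{\epsilon,\|\Sigma_1^{1/2}d\|,\|\Sigma_{-1}^{1/2}d\|\}$. The right side of (12) is now $o_P(\sigma)$. Since $\sigma\ge\epsilon$,

$$
\|d\|=o_P(\sigma),\qquad\langle\hat u-u,\hat v-v\rangle=o_P(\sigma).\tag{13}
$$

Fix $y$, and let $\mathcal S$ be the countable set of slopes of the affine pieces of $\mathcal L$. Since $\nu_y>0$, (3) shows that $\psi_y$ is not constant, so its range outside $\mathcal S$ has positive measure. Lipschitz maps preserve null sets, and hence $\mathbb P(U_y\notin\mathcal S)>3q$ for some $q>0$.

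Let $V_y=m+s_yG-\kappa_yU_y$, so that $U_y\in\partial\mathcal L(V_y)$. When $U_y\notin\mathcal S$, it has positive distance from both $\partial\mathcal L(V_y+q\epsilon)$ and $\partial\mathcal L(V_y-q\epsilon)$. By monotonicity and the law of large numbers, there is then a constant $c>0$ such that w.h.p. a fraction at least $3q$ of the indices in class $y$ satisfy

$$
|\hat v_i-v_i|\ge q\epsilon\ \Longrightarrow\ |\hat u_i-u_i|\ge c.\tag{14}
$$

Put $x=\Sigma_y^{1/2}d/\sigma$ and $z=(\hat v_y-v_y)/\sigma$. By (13) and $Aw\approx v$, we have $z\approx Z_yx$. By Cauchy–Schwarz,

$$
\|x\|_1\le(\operatorname{tr}\Sigma_y/n)^{1/2}\,\|d\|/\sigma\overset P\to0.
$$

Lemma 4 shows that w.h.p. either $\|x\|<1$, or all but a fraction $2q$ of the indices in class $y$ have $|\hat v_i-v_i|>q\sigma$. In the second case (14) gives $\langle\hat u-u,\hat v-v\rangle\ge\pi_ycq^2\sigma$, which has vanishing probability by (13).

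So w.h.p. $\|\Sigma_y^{1/2}d\|<\sigma$ for both classes, which means that $\sigma=\epsilon$. As $\epsilon$ is arbitrary, this and (13) prove (11). ∎

### A.2 Additional details on the statement

Nothing in this subsection is used in the proof.

**Boundary values.** When $\alpha_y=0$ or $\tau_y=\beta_y=0$, the ratio $\nu_y$ or $\kappa_y$ in (4) is undefined. Formula (4) extends the objective to the remaining boundary points, but none of them is a unique optimal solution of finite value:

- If $\tau_y=0<\beta_y$, the objective is strictly decreasing in $\beta_y$.
- If $\beta_y=0<\tau_y$, its right derivative in $\beta_y$ is at least $\tau_y/2$.
- If $\gamma_y=0$, the argument of Lemma 2 still gives stationarity in $s_y$, so $\mathbb E[G\psi_y(m_y+s_yG)]=0$. Then $\psi_y$ is constant and $\mathcal L$ is affine. Now (4) depends on $s_y$ only through $-\nu_ys_y^2/2$, so increasing $\alpha_y$ gives another solution.

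**The constant $\zeta_y$.** Take $\mathcal L(x)=(1-x)^2/2$, $\theta^*=\mathbf 1/\sqrt p$ and $\Sigma_{\pm1}=\mathrm{diag}(1/(\Delta p),1,\dots,1)$ with $\Delta>0$. Assumption 1 holds with $\Pi$ the point mass at $(1,1,1)$. Here $\mathbb E[T^2/L_y]=1$, while $\|\Sigma_y^{-1/2}\theta^*\|_2^2\to1+\Delta$.

Using $\zeta_y^2=1+\Delta$ in (2) adds $-\Delta\sum_y\chi_y^2/(2\nu_y)$ to (4). Let $\nu>0$ solve $\nu+\phi/\delta=1$, where $\phi=\nu/(2r+\nu)$. The stationarity equations then give

$$
\frac{m_y}{s_y}=\frac{(\phi+\Delta)\sqrt{1-\phi^2/\delta}}{\sqrt{\phi^2+\phi^2/\delta+\Delta}},
$$

which tends to infinity with $\Delta$. The same computation with $\Delta=0$ solves (3). The proof of Theorem 1 uses only (3), so the true limit is the value at $\Delta=0$, whatever $\Delta$ is. The constant in (2) must therefore be read as $\zeta_y^2=\mathbb E[T^2/L_y]$.
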